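# Guaranteed Attitude Estimation under Fast Sampling: The Lyapunov Exponent Sets the Optimal Accuracy

Claude

*Autonomous unpublished manuscript*

## Abstract

Guaranteed estimation of the attitude and angular velocity of a rigid body in a smooth potential is considered. Directions and angular velocity are sampled at intervals $h$. The measurement errors are bounded and independent, with fixed isotropic continuous densities that are positive at the bounds. The best possible long-run accuracy is determined as $h\to0$, for almost every motion with respect to any invariant measure on a bounded energy range. After rescaling by $h$, the set of states consistent with the data converges, in time average, to a Poisson cell in the unstable subspace. In a metric fixed by the sensors, its mean diameter is at least $(2\lambda+o(1))h$, where $\lambda$ is the largest Lyapunov exponent. Equality holds when at most one exponent is positive, which includes Liouville-almost every motion of the 3D pendulum. A recursive filter with one uncertainty ellipsoid is also obtained. For small $h$ it contains the true state of the nonlinear system for every admissible error sequence, and its mean diameter is at most $(c\lambda+o(1))h$ with an absolute constant $c$. For uniform errors and a Liouville prior, no point estimator improves on this by more than a constant factor at order $h$.

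## 1. Introduction

A guaranteed attitude estimator returns a set that is certain to contain the state of a rigid body. Its value depends on how small that set can be kept. Sanyal, Lee, Leok and McClamroch [1] proposed an ellipsoidal estimator for a body in an attitude dependent potential. They gave a sufficient condition for contraction in terms of the norm of the linearized flow. Their enclosures rely on linearization, and their optimality concerns a single fusion step. This leaves open how small a valid bound can be over a long run, and whether a recursive ellipsoid can reach that size.

We answer both questions for frequent measurements whose errors are independent and reach their bounds. The long-time average is taken first, and then the sampling interval $h$ tends to zero. Under the assumptions of Section 2, the results are as follows:

1. Along almost every motion, every guaranteed estimator has mean diameter at least $(2\lambda+o(1))h$. The constant $2$ is exact if at most one Lyapunov exponent is positive. In general the exact constant is given by an explicit limit set.
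2. One ellipsoid, propagated by a variational integrator, achieves $(4000\lambda+o(1))h$. It needs no initial attitude estimate and no knowledge of the error densities, and all linearization and integration errors are enclosed.
3. For uniform errors and a Liouville prior, giving up the guarantee gains at most a constant factor at order $h$.

For comparison, the Kalman filter for $\dot x=\lambda x$, $\lambda>0$, with measurement variance $s^2$, has steady error variance $s^2(1-e^{-2\lambda h})$. Its error is therefore of order $\sqrt h$.

Ellipsoidal state bounding goes back to [2]; see [3] for optimized updates and [4] for the enclosure of linearization errors. The difficulty of propagating ellipsoids along attitude flows is illustrated in [5]. For a constant parameter, it is known that bounded random errors allow accuracy of order $1/n$ from $n$ samples [6,7]. Recent rates for system identification are in [8]. The intersection of randomly translated convex bodies has a Poisson cell as its scaling limit [9], which is the static counterpart of our limit theorem.

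For chaotic dynamics with bounded errors, the closest work is [10]; see also [11]. Under assumptions on the dynamics, it is shown in [10] that the diameter of the support of the filter is bounded above and below by multiples of the noise level. The use of trajectories that approach each other in the past to obtain lower bounds comes from that work. Collapse onto the unstable and neutral subspace is known for linear Kalman filters [12], and the nonlinear filter has been analyzed for uniformly hyperbolic dynamics [13]. We make no hyperbolicity assumption, since a rigid body has neutral directions. Our filter uses the shallow cuts and the volume argument of the ellipsoid method [14]. Its analysis uses a metric adapted to the flow, as in the theory of data-rate limits [15].

Section 2 formulates the problem. Section 3 develops the filter and bounds its size. Section 4 finds the optimal accuracy, and Section 5 gives concluding remarks. A determinant lemma is proved in the appendix.

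## 2. Attitude estimation from bounded measurements

### 2.1 Equations of motion

The state is $x=(C,\omega)\in\mathrm{SO}(3)\times\mathbb R^3$, and

$$
J\dot\omega+\omega\times J\omega=M(C),\qquad \dot C=CS(\omega).
$$

Here $J$ is positive definite, $S(a)b=a\times b$, and $M$ is the moment of a $C^\infty$ potential $U$. The flow $\varphi_t$ preserves the energy $H=\frac12\omega^TJ\omega+U(C)$. It also preserves the Liouville measure, which is Haar measure times Lebesgue measure. We assume that an energy bound $H_0>\min U$ is known, so that the motion lies in the compact invariant set $\mathcal M=\{H\le H_0\}$.

For $z=(\zeta,\delta\omega)\in\mathbb R^6$, write

$$
x\oplus z=(C\exp S(\zeta),\ \omega+\delta\omega).
$$

Derivatives are taken in these coordinates, and $\Phi_t(x)\in\mathbb R^{6\times6}$ is the derivative of $\varphi_t$ at $x$. For a positive definite matrix $P$, let $\mathcal E(P)=\{z:z^TP^{-1}z\le1\}$. As in [1], an uncertainty ellipsoid is a set $\hat x\oplus\mathcal E(P)$.

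The closed Euclidean ball of radius $R$ is denoted by $B_R$. The letters $K$ and $c$ denote positive constants that may change from line to line. They may depend on the body, the sensors, $H_0$, and auxiliary parameters already fixed. They do not depend on $h$, on time, or on the motion.

### 2.2 Uncertainty model

Let $e^1,\dots,e^m$ be known unit vectors, not all collinear. The outputs are

$$
g_0(x)=\omega,\qquad g_i(x)=C^Te^i\in\mathbb S^2,\quad i=1,\dots,m.
$$

Together they form a smooth embedding of the state space. Let $d_0$ be Euclidean distance, and let $d_i$ be angular distance for $i\ge1$. At time $t_k=kh$ the true state is $x_k=\varphi_{t_k}(x_0)$, and the measurements satisfy

$$
d_i(y_k^i,g_i(x_k))\le\rho_i,\qquad i=0,\dots,m. \tag{1}
$$

The bounds $\rho_i>0$ are known, and $\rho_i<\pi/2$ for $i\ge1$. They need not be small.

Containment statements use only (1). Statements about size also use the following assumption.

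**Assumption A.** Given the motion, all $y_k^i$ are independent. The density of $y_k^i$, with respect to volume or area, is a function $p_i(r)$ of the distance $r$ from $g_i(x_k)$. This function does not depend on $h$, is continuous on $[0,\rho_i]$, and satisfies $p_i(\rho_i)>0$.

Describe a measurement $y$ by its distance $r$ from $g_i(x)$ and by the unit tangent vector $n$ at $g_i(x)$ that points away from $y$. The volume or area element is $j_i(r)\,dr\,dn$, where $j_0(r)=r^2$ and $j_i(r)=\sin r$ for $i\ge1$. The gradient of $z\mapsto d_i(y,g_i(x\oplus z))$ at zero is $\xi=Dg_i(x)^Tn$.

Let $\nu_x^i$ be the image of the measure $p_i(\rho_i)j_i(\rho_i)\,dn$ under $n\mapsto\xi$, and put $\nu_x=\sum_i\nu_x^i$. These measures are invariant under $\xi\mapsto-\xi$. Integration over $n$ gives the norm

$$
\|v\|_x:=\int(\xi^Tv)_+\,\nu_x(d\xi)=\sum_{i=0}^m\kappa_i|Dg_i(x)v|, \tag{2}
$$

where $\kappa_0=\pi\rho_0^2p_0(\rho_0)$ and $\kappa_i=2p_i(\rho_i)\sin\rho_i$. For uniform errors, $\kappa_0=3/(4\rho_0)$ and $\kappa_i=\pi^{-1}\cot(\rho_i/2)$.

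Diameters of sets of states are measured in the corresponding metric

$$
\operatorname{dist}(x,x')=\sum_{i=0}^m\kappa_i\,d_i(g_i(x),g_i(x')).
$$

To first order, this is the probability that one sample taken at $x$ rules out $x'$. For bounded $z,z'$, Taylor's theorem gives

$$
\big|\operatorname{dist}(x\oplus z,x\oplus z')-\|z-z'\|_x\big|\le K(|z|^2+|z'|^2). \tag{3}
$$

### 2.3 State bounding estimation

A candidate state $x'$ at time $t_k$ *passes* the sample taken at $t_j$ if (1) holds at time $t_j$ with $\varphi_{t_j-t_k}(x')$ in place of $x_j$. The feasible set $X_k$ consists of all $x'\in\mathcal M$ that pass the samples $0,\dots,k$.

An estimator is *guaranteed* if its output contains the true state for every motion in $\mathcal M$ and every error sequence satisfying (1). Equivalently, its output always contains $X_k$. Thus $X_k$ is the smallest guaranteed estimate, whatever memory or computation is allowed.

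For a fixed motion, define the upper long-run mean of random variables $Y_k$ by

$$
\langle Y_k\rangle=\limsup_{n\to\infty}\frac1n\sum_{k<n}\mathbb E\,Y_k.
$$

The lower mean $\langle Y_k\rangle_-$ is defined with $\liminf$.

### 2.4 Lyapunov exponents

Let $\mu$ be any invariant probability measure on $\mathcal M$. For bounded measurable $F$, the time average $\overline F(x)=\lim_{t\to\infty}t^{-1}\int_0^tF(\varphi_sx)\,ds$ exists almost everywhere, by Birkhoff's theorem. It equals the conditional expectation of $F$ given the invariant sets, as does the backward average.

We use three standard facts [16,17,18]. They are usually stated on closed manifolds. To apply them, multiply the vector field by a cutoff function of $H$ equal to one near $\mathcal M$, and regard $\omega$ as a point of a large torus. The modified flow still preserves volume.

**(F1) Oseledets' theorem.** For $\mu$-almost every $x$, the tangent space is a direct sum of subspaces on each of which $t^{-1}\log|\Phi_t(x)v|$ has a constant limit as $t\to\pm\infty$. These limits are the Lyapunov exponents. The largest is $\lambda(x)=\lim_{t\to\infty}t^{-1}\log\|\Phi_t(x)\|$. The sum $E^u(x)$ of the subspaces with positive exponents consists exactly of the vectors that decay exponentially in backward time. Since the flow is symplectic, the exponents occur in opposite pairs and the subspace with exponent zero is symplectic. In particular, $\lambda\ge0$.

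**(F2) Unstable manifolds.** For $\mu$-almost every $x$, the states that approach the orbit of $x$ exponentially in backward time form a smooth immersed manifold. Near $x$ it has a parametrization $\gamma(v)=x\oplus(v+o(|v|))$, for small $v\in E^u(x)$, such that

$$
\operatorname{dist}(\varphi_{-t}\gamma(v),\varphi_{-t}x)\le K_x|v|e^{-c_xt},\qquad t\ge0.
$$

The positive constants $K_x,c_x$ may depend on $x$. By conservation of energy, this manifold lies in $\mathcal M$.

**(F3) Absolute continuity.** Let $\mu$ be normalized Liouville measure. Then $\{\lambda>0\}$ has a measurable partition into subsets of unstable manifolds, on almost all of which the conditional measure has a density with respect to the volume of the manifold.

## 3. Attitude estimation with one uncertainty ellipsoid

The filter has two modes. While *tracking*, it returns $\mathcal E_k=\hat x_k\oplus\mathcal E(P_k)$. While *searching*, it returns $\mathcal E_k=\mathcal M$. It starts in the searching mode. Throughout, $h$ is sufficiently small, and

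$$
\varepsilon=\frac1{\log(1/h)},\qquad \sigma(P)=\sqrt{\operatorname{tr}P+h^3}.
$$

In the tracking mode the filter maintains $\sigma_k:=\sigma(P_k)\le\varepsilon^2$.

Remainders are enclosed by the operation

$$
\operatorname{Pad}_\delta(P)=(1+\delta)P+2\delta\,\sigma(P)^2I,\qquad0<\delta\le1.
$$

Applying $(a+b)^2\le(1+\delta)a^2+(1+\delta^{-1})b^2$ to support functions shows that

$$
\mathcal E(P)+B_{\delta\sigma(P)}\subset\mathcal E(\operatorname{Pad}_\delta(P)). \tag{4}
$$

### 3.1 Flow update

Let $\psi_h$ be a smooth one-step method of order at least two, such as the Lie group variational integrator of [19] used in [1]. Let $A_k$ be its derivative at $\hat x_k$. The predicted center and uncertainty matrix are

$$
\hat x^f=\psi_h(\hat x_k),\qquad P^f=\operatorname{Pad}_{\varepsilon h}(A_kP_kA_k^T). \tag{5}
$$

The coordinates of $\varphi_h(\hat x_k\oplus z)$ relative to $\varphi_h(\hat x_k)$ are smooth in $(h,z)$ and equal $z$ at $h=0$. Their second derivatives in $z$ are therefore $O(h)$. Including the integration error, we have

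$$
\varphi_h(\hat x_k\oplus z)=\hat x^f\oplus(A_kz+e),\qquad |e|\le K(h|z|^2+h^2|z|+h^3).
$$

For $z\in\mathcal E(P_k)$, the bounds $h^{3/2}\le\sigma_k\le\varepsilon^2$ give

$$
|e|\le Kh\sigma_k(\varepsilon^2+h+h^{1/2})\le\varepsilon h\,\sigma(A_kP_kA_k^T).
$$

By (4), the predicted ellipsoid contains $\varphi_h(\mathcal E_k)$.

### 3.2 Measurement update

Write $\sigma=\sigma(P^f)$, so that $\sigma\le2\varepsilon^2$. For sensor $i$, let $r=d_i(y^i_{k+1},g_i(\hat x^f))$. The measurement is ignored unless $|r-\rho_i|\le\varepsilon$.

If this condition holds, let $\xi$ be the gradient from Section 2.2 at $\hat x^f$, and put $w=\sqrt{\xi^TP^f\xi}$. Since $Dg_i$ is onto, $w>0$. For $z\in\mathcal E(P^f)$,

$$
\big|d_i(y^i_{k+1},g_i(\hat x^f\oplus z))-r-\xi^Tz\big|\le K\sigma^2\le\varepsilon\sigma. \tag{6}
$$

We say that the sensor *supplies a cut* if, in addition,

$$
\rho_i-r+\varepsilon\sigma\le w/12. \tag{7}
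$$

In that case, (6) shows that every $z\in\mathcal E(P^f)$ consistent with the measurement satisfies $\xi^Tz\le w/12$.

### 3.3 Filtering procedure

*Tracking:* If no sensor supplies a cut, the predicted ellipsoid is retained. Otherwise, the first sensor that supplies one is used to set

$$
\hat x_{k+1}=\hat x^f\oplus z_c,\qquad P_{k+1}=\operatorname{Pad}_\varepsilon(P^c), \tag{8}
$$

where

$$
z_c=-\frac{P^f\xi}{14w},\qquad
P^c=\frac{143}{140}\left(P^f-\frac{12}{77}\,\frac{P^f\xi\xi^TP^f}{w^2}\right). \tag{9}
$$

This is a shallow cut [14]. To check it, normalize $\mathcal E(P^f)$ to the unit ball and the cut to $z_1\le1/12$. On this ball, the quadratic function defining $z_c+\mathcal E(P^c)$ is at most

$$
\frac{196}{169}\left(z_1+\frac1{14}\right)^2+\frac{140}{143}(1-z_1^2).
$$

This expression is convex in $z_1$ and equals one at $z_1=-1$ and at $z_1=1/12$. Hence $z_c+\mathcal E(P^c)$ contains the cut ellipsoid.

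For $z\in\mathcal E(P^c)$, changing the center gives $\hat x^f\oplus(z_c+z)=\hat x_{k+1}\oplus(z+e)$ with $|e|\le K\sigma^2\le\varepsilon\sigma(P^c)$. The padding in (8) encloses this error.

If $\sigma(P_{k+1})>\varepsilon^2$ at the end of a step, the filter changes to the searching mode. We call this a *loss*.

*Searching:* The filter waits for two consecutive samples such that

$$
d_i(y^i_{k-1},y^i_k)\ge2\rho_i-\varepsilon^8\qquad\text{for all }i. \tag{10}
$$

Let $\bar y^i$ be the midpoint of the segment or short arc between the two measurements. Tracking then starts from

$$
\hat\omega_k=\bar y^0,\qquad
\hat C_k\in\operatorname*{argmin}_{C\in\mathrm{SO}(3)}\sum_{i=1}^m|e^i-C\bar y^i|^2,\qquad
P_k=\varepsilon^6I. \tag{11}
$$

The minimization is Wahba's problem.

The true output $b=g_i(x_k)$ is within $\rho_i+Kh$ of both measurements. For $i=0$, the parallelogram law gives $|b-\bar y^0|^2\le K(\varepsilon^8+h)$. For $i\ge1$,

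$$
b^T\bar y^i\ge\frac{\cos(\rho_i+Kh)}{\cos(\rho_i-\varepsilon^8/2)}\ge1-K(\varepsilon^8+h).
$$

Thus all true outputs are within $K\varepsilon^4$ of the midpoints. By minimality, so are the outputs of $\hat x_k$. Since the outputs form an embedding, $x_k=\hat x_k\oplus z$ with $|z|\le K\varepsilon^4\le\varepsilon^3$. The ellipsoid (11) therefore contains the true state, and it satisfies $\sigma_k\le\varepsilon^2$.

By induction, each ellipsoid contains the true state. Its center therefore stays in a fixed compact neighborhood of $\mathcal M$, on which all the constants above are uniform. We have proved the following.

**Proposition 3.1.** *There is $h_0>0$ such that, for $h\le h_0$, the filter (5)–(11) satisfies $X_k\subset\mathcal E_k$ for all $k$, all motions in $\mathcal M$, and all errors satisfying (1). It stores only its mode, one ellipsoid and one sample.*

### 3.4 Accuracy of the filter

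For an integer $T\ge1$, define

$$
\lambda_T(x)=\limsup_{n\to\infty}\frac1{nT}\sum_{j<n}\log^+\|\Phi_T(\varphi_{jT}x)\|.
$$

**Theorem 3.1.** *Under Assumption A, for each $T$ and uniformly in $x_0\in\mathcal M$,*

$$
\langle\operatorname{diam}\mathcal E_k\rangle\le(4000\,\lambda_T(x_0)+o(1))\,h\qquad\text{as }h\to0. \tag{12}
$$

*Consequently, for every invariant probability measure $\mu$ on $\mathcal M$ and $\mu$-almost every $x_0$,*

$$
\limsup_{h\to0}h^{-1}\langle\operatorname{diam}\mathcal E_k\rangle\le4000\,\lambda(x_0).
$$

*If $I_k$ is the indicator of the tracking mode, then also*

$$
\langle I_k\sigma_k^2\rangle\le Kh^2,\qquad\langle1-I_k\rangle\le h^2\varepsilon^{-K}. \tag{13}
$$

*Proof:* We construct a regularized mean radius $W_k$ of the ellipsoid. The flow increases $\log W_k$ at average rate at most $\lambda_T+o(1)$ per unit time. Each sample decreases its expectation by an amount proportional to the diameter. Balancing these effects gives (12).

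*Step 1: The flow.* On the interval $[jT,(j+1)T]$, abbreviate $\Phi_s=\Phi_s(\varphi_{jT}x_0)$, and let $\Phi_s^*$ be its transpose. Define a symmetric matrix $L$ and a positive definite matrix $G(t)$ by

$$
e^{2TL}=\Phi_T^*\Phi_T,\qquad
G(jT+s)^2=(\Phi_s^*)^{-1}e^{2sL}\Phi_s^{-1},\quad0\le s\le T.
$$

Then $G=I$ at both ends of the interval, and $\|G^{\pm1}\|\le K$.

We have $|G(jT+s)\Phi_sv|=|e^{sL}v|$. So in the metric $G$, tangent vectors grow at rate at most $q(t):=T^{-1}\log^+\|\Phi_T\|$ on this interval. The upper time average of $q$ is $\lambda_T(x_0)$.

Let $\theta\in(0,1]$ be a constant, to be chosen in Step 2. For positive definite $Q$, put

$$
\tau(Q)=\operatorname{tr}Q+h^3,\qquad W(Q)=\det\big(Q+\theta^2\tau(Q)I\big)^{1/12}. \tag{14}
$$

While tracking, let $W_k=W(G(t_k)P_kG(t_k))$. Let $Q^f=G(t_{k+1})P^fG(t_{k+1})$ and $W^f=W(Q^f)$. By Lemma A.1(a), both $W_k$ and $W^f$ lie between $c\sigma_k$ and $K\sigma_k$.

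Since $x_k\in\mathcal E_k$, we have $A_k=\Phi_h(x_k)+O(\varepsilon h)$. Parts (b) and (c) of Lemma A.1 then give

$$
\log\frac{W^f}{W_k}\le\int_{t_k}^{t_{k+1}}q(t)\,dt+K\varepsilon h. \tag{15}
$$

*Step 2: The cuts.* Condition on the data through time $t_k$, with $I_k=1$. Write

$$
x_{k+1}=\hat x^f\oplus z_*,\qquad\sigma=\sigma(P^f),\qquad\ell_k=2\max_{v\in\mathcal E(P^f)}\|v\|_{\hat x^f}.
$$

Then $z_*\in\mathcal E(P^f)$ and $c\ell_k\le\sigma\le K\ell_k+h^{3/2}$.

Use the coordinates $(r,n)$ about $g_i(\hat x^f)$. Fixing $n$ fixes $\xi$ and $w$. Consider the values of $r$ that lie within the measurement bound and supply a cut. By (6) and (7), they are contained in

$$
[\rho_i+\varepsilon\sigma-w/12,\ \ \rho_i-\xi^Tz_*+\varepsilon\sigma],
$$

an interval of length at most $2w$. They include the whole interval, except possibly a final portion of length $2\varepsilon\sigma$. For these values, the density with respect to $dr\,dn$ is $(1+o(1))p_i(\rho_i)j_i(\rho_i)$.

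Sensor $i$ therefore supplies a cut with probability $O(\sigma)$, and this probability is at least

$$
\int\left(\frac w{12}-\xi^Tz_*\right)_+d\nu^i_{\hat x^f}-o(\sigma)
\ \ge\ \frac1{12}\int w\,d\nu^i_{\hat x^f}-o(\sigma).
$$

The last inequality uses the symmetry of $\nu^i$. Since $w\ge|\xi^Tv|$ for $v\in\mathcal E(P^f)$, equation (2) gives $\int w\,d\nu_{\hat x^f}\ge\ell_k$. Two sensors supply cuts together with probability $O(\sigma^2)$. Hence, for small $h$,

$$
\Pr(\text{cut})\ge0.083\,\ell_k-h^{3/2}.
$$

Put $\eta=G(t_{k+1})^{-1}\xi$. Call a cut *narrow* if $w<10\theta\sqrt{\tau(Q^f)}\,|\eta|$, and *wide* otherwise. The length bound $2w$ shows that a narrow cut has probability at most $K\theta\sigma$, where $K$ is independent of $\theta$. Choose $\theta$ so small that this is at most $0.001\,\ell_k+h^{3/2}$.

Let $W^+$ be the value of $W$ after the measurement update, before a possible loss. By Lemma A.1(c) and (d), for small $h$, the ratio $W^+/W^f$ is at most $0.9967$ for a wide cut and at most $1.012$ for a narrow cut. It equals one if there is no cut. Since $0.0033\cdot0.082-0.012\cdot0.001>1/4000$,

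$$
\mathbb E\left[\frac{W^+}{W^f}\,\Big|\,y_0,\dots,y_k\right]\le1-\frac{\ell_k}{4000}+h^{3/2}. \tag{16}
$$

*Step 3: Losses.* While searching, set $W_k=W_*:=K\varepsilon^3$, with $K$ large enough that the restart (11) cannot increase $W$. At a loss, $W^+\ge c\varepsilon^2\ge2W_*$. A loss therefore lowers $W$ by at least $W_*$.

When $I_k=1$, inequalities (15) and (16) give

$$
\mathbb E\big[W_{k+1}+W_*\mathbf 1_{\rm loss}\mid y_0,\dots,y_k\big]
\le W_k+Kh\sigma_k-c\sigma_k^2
\le W_k+Kh^2-\tfrac c2\sigma_k^2.
$$

When $I_k=0$, we have $W_{k+1}\le W_k$. Summing over $k$ proves the first bound in (13). It also shows that $\langle\mathbf 1_{\rm loss}\rangle\le Kh^2\varepsilon^{-3}$.

Condition (10) holds if, for each sensor, two consecutive measurements fall in prescribed balls of radius $\varepsilon^8/10$ adjacent to opposite boundary points of their supports. This has probability at least $\varepsilon^K$. Disjoint pairs of samples are independent. Given the past, each search therefore has expected length at most $2\varepsilon^{-K}+1$. Multiplying by the frequency of losses proves the second bound in (13).

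*Step 4: The balance.* From (15), (16) and $\log s\le s-1$,

$$
\mathbb E[\log W_{k+1}-\log W_k]\le\int_{t_k}^{t_{k+1}}q(t)\,dt+K\varepsilon h-\frac{\mathbb E[I_k\ell_k]}{4000}.
$$

Searching steps and losses are included, since $q\ge0$ and neither increases $W$. For fixed $h$, $\log W_k$ is bounded above and below. Averaging over $k$ gives

$$
\langle I_k\ell_k\rangle\le4000(\lambda_T(x_0)+K\varepsilon)h.
$$

By (3) and (5), $\operatorname{diam}\mathcal E_k\le\ell_k+K(h\sigma_k+\sigma_k^2)$ while tracking. While searching, the diameter is at most $K$. Together with (13), this proves (12).

Finally, submultiplicativity gives $\lambda_T\ge\lambda$ almost everywhere. By Birkhoff's theorem and bounded convergence,

$$
\int\lambda_T\,d\mu=\frac1T\int\log^+\|\Phi_T\|\,d\mu\longrightarrow\int\lambda\,d\mu. \tag{17}
$$

Thus $\inf_T\lambda_T=\lambda$ almost everywhere. The filter does not depend on $T$, so the remaining assertion follows. ∎

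The matrix $G$ appears only in the proof. The filter does not need to compute Lyapunov exponents or unstable directions.

## 4. Optimal accuracy

### 4.1 The limit cell

Fix a present state $x$, and let $t\ge0$ denote the age of a measurement. Consider the Poisson process of triples $(t,\xi,s)$, with $s>0$ and intensity

$$
dt\ \nu_{\varphi_{-t}x}(d\xi)\ ds. \tag{18}
$$

Define the random convex sets

$$
\Lambda_x^T=\{v\in\mathbb R^6:\ \xi\cdot\Phi_{-t}(x)v\le s\ \text{ for all triples with }t\le T\},
\qquad\Lambda_x=\bigcap_T\Lambda_x^T.
$$

For finite $T$, the origin is almost surely an interior point of $\Lambda_x^T$. Put

$$
N_x^T(v)=\int_0^T\|\Phi_{-t}(x)v\|_{\varphi_{-t}x}\,dt,\qquad N_x=N_x^\infty.
$$

Note that $N_x(v)\ge N_x^1(v)\ge c|v|$. By (2),

$$
\Pr(v\in\Lambda_x^T)=e^{-N_x^T(v)},\qquad\Pr(v\in\Lambda_x)=e^{-N_x(v)}. \tag{19}
$$

Now take samples of ages $0,h,2h,\dots$ along the backward orbit of $x$, as in Assumption A. Let $Z_h^T(x)$ be the set of $v$ for which $x\oplus hv$ passes all samples of age at most $T$.

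**Lemma 4.1.** *Fix finite $T$ and $R$. Let $h\to0$ and $x_h\to x$ in $\mathcal M$ along a sequence. The random sets can be coupled so that, almost surely, for every $\delta\in(0,1)$ and all sufficiently small $h$,*

$$
(1-\delta)(\Lambda_x^T\cap B_R)\subset Z_h^T(x_h)\cap B_R\subset(1+\delta)(\Lambda_x^T\cap B_R).
$$

*Proof:* Describe a measurement of age $t$ by $(r,n)$ relative to the true output, and put $s=(\rho_i-r)/h$. There is $s_0=s_0(T,R)$ such that triples with $s>s_0$ exclude no point of $B_R$, either from $Z_h^T$ or from $\Lambda_x^T$. For $s\le s_0$ and $v\in B_R$, Taylor's theorem puts the condition for passing in the form

$$
\xi\cdot\Phi_{-t}(x_h)v\le s+O(h).
$$

On $s\le s_0$, the law of $(\xi,s)$ for sensor $i$ is $(1+o(1))\,h\,\nu^i_{\varphi_{-t}x_h}(d\xi)\,ds$. The measurements are independent and their ages are spaced by $h$. By the Poisson limit theorem for independent rare events [20], these triples converge in law to (18), restricted to $t\le T$ and $s\le s_0$.

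Skorokhod's theorem provides a coupling with almost sure convergence. The limit has finitely many triples, all with $s>0$. Scaling by $1\pm\delta$ therefore absorbs the vanishing errors in each constraint. ∎

The next lemma shows that all neutral directions disappear from the limit.

**Lemma 4.2.** *For every invariant $\mu$ and $\mu$-almost every $x$, we have $\{v:N_x(v)<\infty\}=E^u(x)$, and $\Lambda_x\subset E^u(x)$ almost surely. Moreover, $\mathbb E\max_{v\in\Lambda_x}|v|\le K$ for all $x\in\mathcal M$.*

*Proof:* We first show that, for all $x$, $T$ and $R$,

$$
\Pr\Big(\sup_{v\in\Lambda_x^T}N_x^T(v)>R\Big)\le48^6e^{-R/2}. \tag{20}
$$

Choose an Auerbach basis $v_1,\dots,v_6$ for the norm $N_x^T$. Thus each $v_j$ has norm one, and all points of the unit ball have coordinates in $[-1,1]^6$. Divide this cube into $48^6$ cubes of side $1/24$.

Suppose that a small cube $V$ contains a unit vector $v_0$. For every covector $\eta$,

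$$
\min_{v\in V}\eta\cdot v\ge\eta\cdot v_0-\frac1{24}\sum_{j=1}^6|\eta\cdot v_j|.
$$

Take $\eta=\Phi_{-t}(x)^*\xi$, and integrate the positive part over $\xi$ and over $t\le T$. By (2) and symmetry, the result is at least $1-12/24=1/2$. So with probability at least $1-e^{-R/2}$, a single triple excludes all of $RV$. If $\Lambda_x^T$ contains a vector of norm greater than $R$, then by convexity it contains one of norm $R$. A union bound proves (20).

Taking $T=1$ in (20) gives the moment bound. Letting $T\to\infty$ and then $R\to\infty$ shows that, almost surely, $\Lambda_x$ lies in the subspace $V_x=\{N_x<\infty\}$. These subspaces are invariant under the linearized flow, and $E^u(x)\subset V_x$.

For the converse, let $b(x)$ be the minimum of $\|v\|_x/N_x(v)$ over nonzero $v\in V_x$, with $b(x)=1$ if $V_x=\{0\}$. Then $0<b\le K$, so the backward time average of $b$ is positive almost everywhere. For $v\in V_x$, set

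$$
n(t)=N_{\varphi_{-t}x}(\Phi_{-t}v)=\int_t^\infty\|\Phi_{-s}v\|_{\varphi_{-s}x}\,ds.
$$

Then $n'(t)\le-b(\varphi_{-t}x)n(t)$, so $n(t)$ decays exponentially. Since $|\Phi_{-t}v|\le Kn(t)$, we conclude that $v\in E^u(x)$. ∎

### 4.2 Convergence of the feasible set

Center the feasible set at the true state and rescale it:

$$
Z_k=\{v=(\zeta,\delta\omega):\ |h\zeta|\le\pi,\ \ x_k\oplus hv\in X_k\}.
$$

For a nonempty compact set $Z\subset\mathbb R^6$, let $\operatorname{rad}Z=\max_{v\in Z}|v|$. A *size function* is a function $f(x,Z)$ that is jointly continuous, using the Hausdorff metric for $Z$, is nondecreasing under inclusion, and satisfies $0\le f(x,Z)\le K(1+\operatorname{rad}Z)$.

**Theorem 4.1.** *Let Assumption A hold, let $\mu$ be an invariant probability measure on $\mathcal M$, and let $f$ be a size function. Put $F(x)=\mathbb Ef(x,\Lambda_x)$. For $\mu$-almost every $x_0$,*

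$$
\lim_{h\to0}\langle f(x_k,Z_k)\rangle=\lim_{h\to0}\langle f(x_k,Z_k)\rangle_-=\overline F(x_0).
$$

*Proof:* For the upper bound, the filter of Section 3 confines $X_k$ to a region of size $O(h)$, where Lemma 4.1 applies. For the lower bound, we show that old samples rarely affect a small piece of the unstable manifold.

*Upper bound.* By Proposition 3.1, $h\operatorname{rad}Z_k$ is at most $K\sigma_k$ while the filter is tracking, and at most $K$ otherwise. Thus (13) gives, for $R\ge1$,

$$
\big\langle(1+\operatorname{rad}Z_k)\mathbf 1_{\{\operatorname{rad}Z_k>R\}}\big\rangle\le\frac KR+o(1),
\qquad\big\langle h(\operatorname{rad}Z_k)^2\big\rangle=o(1), \tag{21}
$$

where $K$ is independent of $R$. If $t_k\ge T$ and $\operatorname{rad}Z_k\le R$, then $Z_k\subset Z_h^T(x_k)\cap B_R$.

Let $F^{T,R}(x)=\mathbb Ef(x,\Lambda_x^T\cap B_R)$. By Lemma 4.1,

$$
\mathbb Ef(x_h,Z_h^T(x_h)\cap B_R)\to F^{T,R}(x)\qquad\text{whenever }x_h\to x.
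$$

Since $\mathcal M$ is compact, it follows that $F^{T,R}$ is continuous and that the convergence is uniform. By uniform continuity, sampled and continuous time averages of $F^{T,R}$ differ by $o(1)$. Therefore

$$
\limsup_{h\to0}\langle f(x_k,Z_k)\rangle\le\overline{F^{T,R}}(x_0)+K/R.
$$

As $T\to\infty$, the bounded functions $F^{T,R}$ decrease to $\mathbb Ef(x,\Lambda_x\cap B_R)\le F(x)$. Their time averages converge almost everywhere, since they are conditional expectations. Letting $T$ and then $R$ tend to infinity through integers proves the upper bound.

*Lower bound.* Define $Z_h^\infty(x)$ in the same way as $Z_k$, with present state $x$ but with samples extending through the infinite past. Put $F_h(x)=\mathbb Ef(x,Z_h^\infty(x))$. Additional samples can only shrink the feasible set, so $\mathbb Ef(x_k,Z_k)\ge F_h(x_k)$.

Fix $x$ satisfying (F2) and Lemma 4.2. Let $x_h=\varphi_{-s_h}x$, where $0\le s_h\le h$ is arbitrary. For $v\in E^u(x)\cap B_R$, the points

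$$
\Gamma_h(v)=\varphi_{-s_h}\gamma(hv)=x_h\oplus h(v+o(1))
$$

lie in $\mathcal M$, and the $o(1)$ is uniform in $v$.

By (F2), a measurement of age $t$ can exclude one of these points only if its error is within $K_xhRe^{-c_xt}$ of the bound, after enlarging $K_x$. The error densities are bounded. Summing over the samples, and enlarging $K_x$ again, gives

$$
\Pr(\text{a sample older than }T\text{ excludes some }\Gamma_h(v))\le K_xRe^{-c_xT}. \tag{22}
$$

This event is independent of the more recent samples.

Now use the coupling of Lemma 4.1. Since the origin is interior to $\Lambda_x^T\cap B_R$, the set $(1-\delta/2)(\Lambda_x^T\cap B_R)$ contains a neighborhood of $(1-\delta)(\Lambda_x^T\cap B_R)$. So for small $h$, the recent samples are passed by every $\Gamma_h(v)$ with

$$
v\in(1-\delta)\big(\Lambda_x^T\cap E^u(x)\cap B_R\big).
$$

By Lemma 4.2, this set contains $(1-\delta)(\Lambda_x\cap B_R)$. Monotonicity and continuity of $f$, with Fatou's lemma, give

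$$
\liminf_{h\to0}F_h(x_h)\ge(1-K_xRe^{-c_xT})\,\mathbb Ef\big(x,(1-\delta)(\Lambda_x\cap B_R)\big).
$$

Let $T\to\infty$, then $\delta\to0$ and $R\to\infty$. We obtain $\liminf_{h\to0}F_h(x_h)\ge F(x)$.

To pass to time averages, define

$$
F_{[j]}(x)=\min\Big\{F(x),\ \inf_{0<h\le1/j,\ 0\le s\le h}F_h(\varphi_{-s}x)\Big\}.
$$

These functions are bounded, and they are measurable for the completion of $\mu$ by the projection theorem. We have just shown that they increase to $F$ almost everywhere.

For $h\le1/j$ and $t\in[t_k,t_{k+1}]$, we have $F_h(x_k)\ge F_{[j]}(\varphi_tx_0)$. Hence $\langle f(x_k,Z_k)\rangle_-\ge\overline{F_{[j]}}(x_0)$ for all $h\le1/j$. Letting $j\to\infty$ completes the proof. ∎

The mean diameter of the limit cell can be expressed through the Lyapunov exponent. This gives the main result.

**Theorem 4.2.** *Let Assumption A hold, and let $\mu$ be an invariant probability measure on $\mathcal M$. For $\mu$-almost every $x_0$, the limit*

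$$
\Delta(x_0)=\lim_{h\to0}\frac{\langle\operatorname{diam}X_k\rangle}{h}=\lim_{h\to0}\frac{\langle\operatorname{diam}X_k\rangle_-}{h}
$$

*exists and satisfies*

$$
2\lambda(x_0)\le\Delta(x_0)\le4000\,\lambda(x_0).
$$

*If $\dim E^u(x_0)\le1$, then*

$$
\Delta(x_0)=2\lambda(x_0).
$$

*In particular, this equality holds for Liouville-almost every motion whenever $U$ is invariant under rotations about a fixed inertial axis, as it is for the 3D pendulum.*

*Proof:* Apply Theorem 4.1 to $f(x,Z)=\max_{v,v'\in Z}\|v-v'\|_x$. By (3) and (21),

$$
\big\langle|h^{-1}\operatorname{diam}X_k-f(x_k,Z_k)|\big\rangle=o(1).
$$

Thus $\Delta=\overline F$. The upper bound follows from Theorem 3.1, since $X_k\subset\mathcal E_k$. In particular, $\Delta=0$ when $\lambda=0$.

Suppose that $\lambda>0$, and put

$$
a(x)=\max_{0\ne v\in E^u(x)}\frac{\|v\|_x}{N_x(v)}. \tag{23}
$$

By (19), the chord of $\Lambda_x$ through the origin in direction $v$ has expected length

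$$
\|v\|_x\int_{-\infty}^\infty e^{-|s|N_x(v)}\,ds=\frac{2\|v\|_x}{N_x(v)}.
$$

Hence $F\ge2a$. If $E^u$ is a line, the chord is all of $\Lambda_x$ by Lemma 4.2, and $F=2a$.

Choose $v\in E^u(x_0)$ with exponent $\lambda(x_0)$. The function

$$
n(t)=N_{\varphi_tx_0}(\Phi_tv)=\int_{-\infty}^t\|\Phi_sv\|_{\varphi_sx_0}\,ds
$$

satisfies $t^{-1}\log n(t)\to\lambda(x_0)$. Also,

$$
\frac{n'(t)}{n(t)}=\frac{\|\Phi_tv\|_{\varphi_tx_0}}{N_{\varphi_tx_0}(\Phi_tv)}\le a(\varphi_tx_0),
$$

with equality if $E^u$ is a line. Averaging over time gives

$$
\overline a\ge\lambda,\qquad\text{with equality if }\dim E^u=1. \tag{24}
$$

This proves the lower bound and the equality.

Finally, suppose that $U$ is invariant under rotations about the inertial axis $e$. The vector field of the flow and the symmetry field $(C^Te,0)$ are bounded on $\mathcal M$ and invariant under $\Phi_t$. Both therefore lie in the subspace with exponent zero. They are independent unless $\omega$ is parallel to $C^Te$, which is a Liouville-null condition.

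These two fields span an isotropic plane, because the energy and the angular momentum about $e$ Poisson commute. A symplectic space containing an isotropic plane has dimension at least four. By (F1), at most one exponent is positive. ∎

As an example, take a free body with principal inertias $J_1<J_2<J_3$, spinning at rate $\Omega>0$ about its intermediate axis. The invariant measure on this periodic orbit has one positive exponent. The smallest possible mean diameter is

$$
2h\,\Omega\sqrt{\frac{(J_2-J_1)(J_3-J_2)}{J_1J_3}}+o(h).
$$

The number of sensors, their placement and their error bounds enter this formula only through the metric.

### 4.3 Point estimates

The lower bound of Theorem 4.2 concerns estimators that must retain every feasible state. For a Liouville prior, a bound of the same order holds without that requirement.

**Theorem 4.3.** *Let Assumption A hold with uniform error densities, and let $x_0$ have the normalized Liouville distribution $\mu$ on $\mathcal M$. Then*

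$$
\liminf_{h\to0}\ \inf_{k,\ \check x}\ \frac1h\,\mathbb E\operatorname{dist}\big(\check x(y_0,\dots,y_k),x_k\big)\ge\frac1{2e}\int\lambda\,d\mu,
$$

*where the infimum is over all times and all measurable estimators.*

*Proof:* We use Le Cam's two-point argument along unstable manifolds. Take any sequence $h\to0$, with arbitrary choices of $k$ and $\check x$. The present state $x_k$ has law $\mu$. Condition on its element of the partition in (F3). This gives a density $p$ on an unstable manifold $\mathcal W$. Let $r_h$ be the conditional mean error.

Choose a smooth compactly supported vector field $v$ on $\mathcal W$. Let $\chi_h$ be its time-$h$ map, with Jacobian $\mathcal J_h$. Then $(p\circ\chi_h)\mathcal J_h\to p$ in $L^1$, and $h^{-1}\operatorname{dist}(x,\chi_hx)\to\|v(x)\|_x$ boundedly.

Let $\pi_h(x)$ be the probability that $\chi_hx$ passes an infinite past of samples generated by $x$. For almost every $x$ and large $R$, Lemma 4.1, (19) and (22) give

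$$
\liminf_{h\to0}\pi_h(x)\ge(1-K_xRe^{-c_xT})\,e^{-N_x(v(x))/(1-\delta)}.
$$

Letting $T\to\infty$ and $\delta\to0$ shows that $\liminf\pi_h(x)\ge e^{-N_x(v(x))}$.

For uniform errors, the likelihoods of $x$ and $\chi_hx$ agree on all data consistent with both. On such data, the two estimation errors sum to at least $\operatorname{dist}(x,\chi_hx)$. Write $r_h$ once as an integral over $x$, and once after the change of variables $\chi_h$. Adding the two expressions gives

$$
2r_h\ge\int_{\mathcal W}\min\{p(x),\,p(\chi_hx)\mathcal J_h(x)\}\,\pi_h(x)\operatorname{dist}(x,\chi_hx)\,dx.
$$

Consequently,

$$
\liminf_{h\to0}\frac{2r_h}h\ge\int_{\mathcal W}p(x)\,\|v(x)\|_x\,e^{-N_x(v(x))}\,dx.
$$

By (23), there is a bounded measurable field with $N_x(v)=1$ and $\|v\|_x=a(x)$. Approximate it almost everywhere by smooth compactly supported fields. Fatou's lemma gives $\liminf r_h/h\ge(2e)^{-1}\int pa\,dx$.

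Now integrate over the partition and apply Fatou's lemma again. By (24), $\int_{\{\lambda>0\}}a\,d\mu\ge\int\lambda\,d\mu$, which proves the theorem. ∎

For comparison, use the center of the ellipsoid as a point estimate, and any point of $\mathcal M$ while searching. By (12) and (17), its long-run mean error under the same prior is at most $(4000\int\lambda\,d\mu+o(1))h$.

## 5. Conclusion

The optimal long-run accuracy of guaranteed attitude estimation has been determined to first order in the sampling interval, for independent isotropic errors with positive density at their bounds. Along almost every motion, the best mean diameter is $o(h)$ exactly when all Lyapunov exponents vanish. Otherwise it is comparable to $\lambda h$, and it equals $(2\lambda+o(1))h$ when one exponent is positive. A recursive filter with one ellipsoid attains the first-order optimum within an absolute factor, while rigorously enclosing the nonlinear motion.

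The results are asymptotic. The constant $4000$ and the threshold $h_0$ have not been optimized, and the search rule was chosen for ease of proof. When $\lambda=0$, we do not prove convergence to a point at fixed $h$. Nor do we assert that a given potential has a positive Liouville measure of chaotic motions. The guaranteed estimation results apply equally to invariant measures on unstable equilibria, periodic orbits and chaotic sets of zero volume.

## Appendix A. A regularized determinant

**Lemma A.1.** *Let $Q,Q'$ be positive definite $6\times6$ matrices, and let $\tau=\tau(Q)$ and $W$ be given by (14).*

*(a) $\theta\sqrt\tau\le W(Q)\le\sqrt{2\tau}$.*

*(b) $W(BQB^T)\le\max\{1,\|B\|\}\,W(Q)$ for every invertible $B$, where $\|B\|$ is the operator norm.*

*(c) If $\delta\ge0$ and $Q'\preceq Q+\delta\tau I$, then $W(Q')\le(1+7\delta/\theta^2)^{1/2}\,W(Q)$.*

*(d) Let $\eta\ne0$, $w=\sqrt{\eta^TQ\eta}$, and*

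$$
Q'=\alpha\left(Q-\beta\,\frac{Q\eta\eta^TQ}{w^2}\right),\qquad\alpha=\frac{143}{140},\quad\beta=\frac{12}{77}.
$$

*Then $W(Q')\le1.011\,W(Q)$. If $w\ge10\theta\sqrt\tau\,|\eta|$, then $W(Q')\le0.99665\,W(Q)$.*

*Proof:* The eigenvalues of $Q+\theta^2\tau I$ lie between $\theta^2\tau$ and $2\tau$, which gives (a). Each ordered eigenvalue of $BQB^T$ is at most $\|B\|^2$ times the corresponding eigenvalue of $Q$, which gives (b).

For (c), we have $\tau(Q')\le(1+6\delta)\tau$. Hence

$$
Q'+\theta^2\tau(Q')I\preceq Q+(\theta^2+7\delta)\tau I\preceq(1+7\delta/\theta^2)(Q+\theta^2\tau I).
$$

For (d), put $s^2=\theta^2\tau$. Since $\tau(Q')\le\alpha\tau$, the matrix determinant lemma gives

$$
\frac{W(Q')^{12}}{W(Q)^{12}}\le\alpha^6\left(1-\beta\,\frac{\eta^TQ(Q+s^2I)^{-1}Q\eta}{w^2}\right).
$$

The right side is at most $\alpha^6$, and $\sqrt\alpha<1.011$.

Also, $Q(Q+s^2I)^{-1}Q\preceq Q$ and $Q(Q+s^2I)^{-1}Q\succeq Q-s^2I$. If $w\ge10s|\eta|$, the right side is therefore at most

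$$
\alpha^6(1-0.99\beta)<0.9605<0.99665^{12}.
$$

This proves (d). ∎
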